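\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newproof{proof}{Proof}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}
\title{Worst-Case Kernels for Nonlocal Two-Domain Substructuring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral equivalence of Aksoylu and Parks for nonlocal Schur complements with horizon $\delta$ gives the two-domain Neumann--Dirichlet and Neumann--Neumann methods a condition number $\mathcal O(\delta^{-2})$. We study how far this can be improved, uniformly over the translation invariant, positive semidefinite $n\times n$ kernels that satisfy their underlying estimates. On a bisected interval we construct kernels for which the condition number is at least $\min(n,\delta^{-1})/25$, under every pointwise scaling between $0$ and $I$. For scalar kernels on the unit square and the standard scalings, the worst case has order exactly $\delta^{-1}$ for a straight interface and $\delta^{-2}$ for an interface with a right angle. The growth in $n$ is at most polynomial: on a bisected interval or periodic slab, the standard methods have condition number $\mathcal O(n^{12})$, with a constant independent of the kernel, the horizon and the spatial dimension. The upper bounds hold in $L_2$ and for piecewise constant elements on uniform meshes that resolve the interface.
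\end{abstract}

\begin{keyword}
Nonlocal substructuring \sep nonlocal Schur complement \sep peridynamics \sep condition number \sep lower bound \sep extension theorem.
\end{keyword}
\end{frontmatter}

\section{Introduction}

The simplest substructuring preconditioners replace the interface operator by operators belonging to single subdomains. They succeed when a function on one subdomain can be extended to the other at a comparable cost in energy. For uniformly elliptic local problems this is classical \cite{BW,TWbook}. For a scalar local problem with mirror symmetry, the two subdomain operators even coincide.

In this article we consider the nonlocal problem
\begin{equation}\label{eq:strong}
-\int C(z)\,[u(x+z)-u(x)]\,dz=f(x),\quad x\in\Omega,\qquad u=0\ \text{outside }\Omega,
\end{equation}
where $u$ has $n$ components and the matrix $C(z)$ vanishes for $|z|>\delta$. Aksoylu and Parks \cite{AP} introduced substructuring for \eqref{eq:strong}, with an interface of thickness $\delta$. For the scalar indicator kernel in dimension $d$, they placed the spectra of the subdomain Schur complements between multiples of $\delta^{d+2}$ and $\delta^d$, using the Poincar\'e inequality of \cite{AM}. They proposed nonlocal Neumann--Dirichlet and Neumann--Neumann methods as a next step. Their estimates immediately give both methods a condition number $\mathcal O(\delta^{-2})$. We ask how much better one can do for \emph{all} kernels obeying those estimates. The question concerns anisotropic materials and systems, for which comparison with the indicator kernel can be very wasteful.

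Later work has refined the conditioning of the stiffness matrix \cite{AU}, developed multidomain and FETI formulations \cite{Cap,Xu,Klar}, and proved convergence of Schwarz methods \cite{SVS}. A preconditioner robust in mesh size and horizon is given in \cite{Lu} for scalar kernels, with constants depending on a lower bound for the kernel near the origin. The results closest to our upper bound are trace and extension theorems. Those of \cite{DTWY} are uniform in $\delta$ for a class of radial kernels, and those of \cite{Fog,BB} treat scalar kernels under monotonicity assumptions. We know of no published bound that is uniform over all kernels, and of no lower bound in terms of the number of components.

We fix the setting in \S\ref{sec:setting} and construct the examples in \S\ref{sec:lower}. The main one, Theorem \ref{thm:system}, shows that \emph{on a symmetrically divided interval the condition number can be of order $\min(n,\delta^{-1})$, whichever pointwise scaling between $0$ and $I$ is used}. The corresponding local problem has condition number one. In \S\ref{sec:extension} we prove an extension theorem on the half-line whose constant is $\mathcal O(n^{12})$ for every positive semidefinite kernel. The upper bounds follow in \S\ref{sec:upper}, and \S\ref{sec:conclusions} compares them with the examples.

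\section{The Two-Domain Problem}\label{sec:setting}

\subsection{Kernels and Decompositions}

Throughout, $0<\delta\le 1/5$. The domain $\Omega$ is either the \emph{cube} $(0,1)^d$ in $X=\R^d$, or the \emph{slab} $(0,1)\times(\R/\mathbb Z)^{d-1}$ in $X=\R\times(\R/\mathbb Z)^{d-1}$. For $d=1$ both are the unit interval. Functions in $V=L_2(\Omega;\CC^n)$ are extended by zero. Allowing complex values does not change the spectra of the real operators below.

A \emph{kernel} is an even, integrable function $C$ on $\R^d$, supported in $|z|\le\delta$, whose values are real symmetric positive semidefinite $n\times n$ matrices, and for which $\Sigma:=\int C$ is positive definite. We write $|b|_z^2=b^*C(z)b$.

Put $x_\pm=(1\pm\delta)/2$. We use two decompositions $X=D_1\cup D_2$:
\begin{align*}
\text{\emph{flat}:}&\quad D_1=\{x_1<x_+\},& D_2&=\{x_1>x_-\},\\
\text{\emph{corner} (unit square):}&\quad D_1=\{\max(x_1,x_2)<x_+\},& D_2&=\{\max(x_1,x_2)>x_-\}.
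\end{align*}
The interface is $\Gamma=\Omega\cap D_1\cap D_2$. The flat decomposition of the cube is the one in the experiments of \cite{AP}. Set
\[
a_i(u,u)=\frac12\iint_{x,\,x+z\in D_i}|u(x+z)-u(x)|_z^2\,dx\,dz,
\]
and define $a(u,u)$ in the same way with $X$ in place of $D_i$. The Schur complements $S,S_i$ on $L_2(\Gamma;\CC^n)$ are the operators of the forms
\[
s(q)=\inf\{a(u,u):u|_\Gamma=q\},\qquad s_i(q)=\inf\{a_i(u,u):u|_\Gamma=q\}.
\]
Interactions inside $D_1\cap D_2$ are counted in both $a_i$. Giving them weight $1/2$ changes the condition numbers below by at most a factor of two.

The spectral equivalence in \cite{AP} rests on two estimates, which we take as a definition.

\begin{defn}
A kernel is \emph{admissible} for a decomposition, with constants $c_0,c_1>0$, if
\[
\Sigma\le c_1\delta^dI,\qquad a_i(u,u)\ge c_0\delta^{d+2}\norm{u}^2_{L_2(D_i)}\quad(u\in V,\ i=1,2).
\]
\end{defn}

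For the flat decomposition, every point of $D_i$ can be moved out of $\Omega$, within $D_i$, by at most $1/|z_1|$ equal steps $z$ or $-z$. Telescoping along these steps and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chain}
a_i(u,u)\ge\frac12\int_{D_i}u(x)^*\Big(\int z_1^2\,C(z)\,dz\Big)u(x)\,dx .
\end{equation}
Thus $S_i$ is coercive if the decomposition is flat or the kernel is admissible. We consider only these cases. Then
\begin{equation}\label{eq:dual}
(S_i^{-1}f,f)=\sup_{u\in V}\frac{|(f,u)_\Gamma|^2}{a_i(u,u)},\qquad
(S^{-1}f,f)=\sup_{u\in V}\frac{|(f,u)_\Gamma|^2}{a(u,u)} .
\end{equation}
Constants implied by $\lesssim$ and $\asymp$ are absolute unless stated otherwise. Matrix inequalities are meant in the sense of quadratic forms.

\subsection{The Preconditioners}

A \emph{pointwise scaling} is a measurable Hermitian matrix function $T$ on $\Gamma$ with $0\le T\le I$. It defines the preconditioner
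\[
B_T=TS_1^{-1}T+(I-T)S_2^{-1}(I-T).
\]
The choice $T=I$ is the Neumann--Dirichlet method, and $T=I/2$ is the standard Neumann--Neumann method. The extreme spectral values $\lambda_{\min},\lambda_{\max}$ of $B_TS$ are the infimum and supremum of $(B_Tf,f)/(S^{-1}f,f)$. We write $\kappa_T=\lambda_{\max}/\lambda_{\min}$.

Let $\mu_i=\sup_q s(q)/s_i(q)$. Since $S^{-1}\le S_i^{-1}\le\mu_iS^{-1}$,
\begin{equation}\label{eq:kappamu}
\kappa_I,\ \kappa_{I/2}\le\max(\mu_1,\mu_2).
\end{equation}
For a converse we use the continuous functions $\Sigma_i(x)=\int_{x+z\in D_i}C(z)\,dz$.

\begin{lem}\label{lem:conc}
Let $\Sigma$ be a multiple of the identity.
\begin{enumerate}
\item[(i)] For $x\in\Gamma$ and $b\neq0$, we have $\mu_1\ge b^*\Sigma b/b^*\Sigma_1(x)b$.
\item[(ii)] Suppose that $\Sigma_1,\Sigma_2\ge\Sigma/2$ near some point of $\Gamma$. Then $\lambda_{\min}(B_TS)\le2$ for every pointwise scaling, and $\kappa_I,\kappa_{I/2}\ge\mu_1/8$.
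\end{enumerate}
\end{lem}

\begin{proof}
Convolution with $C$ is compact on $L_2(\Omega)$. By the block formula for a Schur complement, $S-\Sigma$ and $S_i-\Sigma_i$ are compact. Let $q_j$ be $b$ times the indicator of a ball shrinking to $x$, normalized in $L_2$. Then $q_j\rightharpoonup0$, which gives (i) and shows that $\Sigma_i$ is uniformly positive on $\Gamma$.

It follows that $S^{-1}-\Sigma^{-1}$ and $S_i^{-1}-\Sigma_i^{-1}$ are compact. Since also $Tq_j\rightharpoonup0$, at the point in (ii) we obtain
\[
\lambda_{\min}\le2\limsup_j\big(\norm{Tq_j}^2+\norm{(I-T)q_j}^2\big)\le2 .
\]
For $T=I$ or $I/2$ we have $B_T\ge S_1^{-1}/4$, so $\lambda_{\max}\ge\mu_1/4$. \qed
\end{proof}

Because $C$ is even, the hypothesis of (ii) always holds for the flat decomposition.

\section{Lower Bounds}\label{sec:lower}

All kernels in this section are positive definite on $|z|<\delta$, as required in \cite[\S2]{AP}.

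\subsection{A System in One Dimension}

Our kernel is a rank-one matrix that turns rapidly as the bond length varies. At the frequency of this rotation, component $k$ at $x$ is coupled only to component $k-1$ at $x+\delta$ and component $k+1$ at $x-\delta$. The first component is therefore held firmly from the right and weakly from the left. At the opposite frequency the sides are exchanged, and no pointwise scaling can suit both.

\begin{theorem}\label{thm:system}
Consider the flat decomposition of $\Omega=(0,1)$. For every $n\ge1$ and $\delta\le1/5$ there is a kernel, admissible with absolute constants, such that
\[
\kappa_T\ge\tfrac1{25}\min(n,\delta^{-1})\qquad\text{for every pointwise scaling }T.
\]
\end{theorem}

\begin{proof}
Let $c(y)\in\R^n$ have the entries $\sqrt2\cos ky$ and $\sqrt2\sin ky$ for the positive $k$ in $\{\frac{n-1}2,\frac{n-3}2,\dots\}$, and the entry $1$ if $n$ is odd. By Euler's formula there is an orthonormal basis $e_1,\dots,e_n$ of $\CC^n$ in whose coordinates
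\[
|c(y)^Tb|=\Big|\sum_{k=1}^nb_ke^{iky}\Big| .
\]
For $0<\eps<\delta/2$ put $\omega=2\pi/\eps$ and
\[
C(z)=\frac\delta\eps\,\mathbf 1_{\{\delta-\eps<|z|<\delta\}}\,c(\omega|z|)\,c(\omega|z|)^T+\eps\,\mathbf 1_{\{|z|<\delta\}}I .
\]
Then $\Sigma=2\delta(1+\eps)I$ and $\int z^2C\ge\frac12\delta^3I$, so $C$ is admissible by \eqref{eq:chain}. We let $\eps\to0$ with $n$ and $\delta$ fixed.

Write $u=e^{i\omega x}U$ and set $U_0=U_{n+1}=0$. For $z>0$,
\[
\big|c(\omega z)^T(u(x+z)-u(x))\big|=\Big|\sum_{k=1}^{n+1}e^{ik\omega z}\big(U_{k-1}(x+z)-U_k(x)\big)\Big| .
\]
Translations are continuous in $L_2$, so $U(x+z)$ may be replaced by $U(x+\delta)$ in the limit. Parseval's identity over the period $\delta-\eps<z<\delta$ then gives
\begin{equation}\label{eq:limit}
a(u,u)\to a^0(U,U):=\delta\sum_{k=1}^{n+1}\int|U_{k-1}(x+\delta)-U_k(x)|^2\,dx .
\end{equation}
Likewise, $a_1(u,u)$ tends to the same expression integrated over $x<x_-$.

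In the variable $U$, the operator of $a$ is $U\mapsto\Sigma U-\int C(z)e^{i\omega z}U(\cdot+z)\,dz$, restricted to $\Omega$. The same replacement shows that it converges strongly to the operator of $a^0$. These operators are uniformly coercive, so their inverses converge strongly too.

Let $q_\pm=e^{\pm i\omega x}e_1$ on $\Gamma$. The term $k=1$ of \eqref{eq:limit} gives $a^0(U,U)\ge\delta\norm{U_1}^2$. Hence, by \eqref{eq:dual},
\begin{equation}\label{eq:stiff}
(S^{-1}q_+,q_+)\le(1+o(1))\,|\Gamma|/\delta .
\end{equation}
Next put $m=\min(n,\lfloor x_-/\delta\rfloor+1)\ge\frac25\min(n,\delta^{-1})$, and take
\[
U=\sum_{j=0}^{m-1}\Big(1-\frac jm\Big)\mathbf 1_{\Gamma-j\delta}\;e_{j+1}.
\]
Then $u\in V$ and $u|_\Gamma=q_+$. On $x<x_-$, exactly $m$ terms of \eqref{eq:limit} are nonzero, and each difference equals $1/m$ on a translate of $\Gamma$. Therefore
\begin{equation}\label{eq:soft}
s_1(q_+)\le(1+o(1))\,\delta|\Gamma|/m .
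\end{equation}
The reflection $x\mapsto1-x$ exchanges $a_1$ with $a_2$ and sends $q_+$ to a unimodular multiple of $q_-$. So \eqref{eq:stiff} holds for $q_-$, and \eqref{eq:soft} holds for $s_2(q_-)$.

For every pointwise scaling,
\[
(Tq_+,q_+)+((I-T)q_-,q_-)=|\Gamma| .
\]
If the first term is at least $|\Gamma|/2$, the Cauchy--Schwarz inequality gives
\[
\lambda_{\max}\ge\frac{(S_1^{-1}Tq_+,Tq_+)}{(S^{-1}q_+,q_+)}
\ge\frac{(Tq_+,q_+)^2}{s_1(q_+)\,(S^{-1}q_+,q_+)}\ge(1-o(1))\frac m4 .
\]
Otherwise we use $q_-$, $I-T$ and $S_2$. The $o(1)$ does not depend on $T$. By Lemma \ref{lem:conc}, $\kappa_T\ge m/9$ for all $T$ once $\eps$ is small. \qed
\end{proof}

\begin{rem}
The second moment $\int z^2C$ tends to $2\delta^3I$. The associated local model thus consists of $n$ uncoupled Laplace equations, for which $\kappa_I=\kappa_{I/2}=1$.
\end{rem}

\subsection{Scalar Kernels in Two Dimensions}

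\begin{theorem}\label{thm:scalar}
Let $\Omega=(0,1)^2$ and $n=1$. For every $\delta\le1/5$ there are kernels, admissible with absolute constants, such that
\begin{enumerate}
\item[(a)] $\kappa_I,\kappa_{I/2}\gtrsim\delta^{-1}$ for the flat decomposition;
\item[(b)] $\kappa_I,\kappa_{I/2}\ge\delta^{-2}/4$ for the corner decomposition.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $z_0=(\delta/2,\delta/2)$. Spread mass $\delta^2$ uniformly over each of the discs of radius $\eps$ about $\pm z_0$, and add $\eps\mathbf 1_{\{|z|<\delta\}}$. For small $\eps$ this kernel is admissible by \eqref{eq:chain}. As above, the operator of $a$ and its inverse converge strongly as $\eps\to0$. The limit form is $\delta^2\int|u(x+z_0)-u(x)|^2dx$.

Let $f$ be the indicator of $Q=(\frac12,x_+)\times(1-\frac\delta2,1)\subset\Gamma$. The set $Q+z_0$ lies outside $\Omega$, so $(S^{-1}f,f)\le(1+o(1))|Q|/\delta^2$. It also lies outside $D_1$. Hence, for $N=\lfloor1/\delta\rfloor$, the function
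\[
u=\sum_{j=0}^{N-1}(1-j/N)\mathbf 1_{Q-jz_0}\in V
\]
has $a_1(u,u)\to\delta^2|Q|/N$. By \eqref{eq:dual}, $\mu_1\ge(S_1^{-1}f,f)/(S^{-1}f,f)\ge N-o(1)$. Now apply Lemma \ref{lem:conc}.

(b) On $|z|<\delta$, let $C(z)=1$ if $z_1z_2<0$ and $C(z)=\delta^2$ otherwise. Then $\pi\delta^2/2\le\Sigma\le\pi\delta^2$, while $\Sigma_1(x)\to\pi\delta^4/4$ as $x\to(x_+,x_+)$. Lemma \ref{lem:conc}(i) gives $\mu_1\ge2\delta^{-2}$, and part (ii) applies at $(\frac12,\frac14)$.

It remains to prove that $\norm u_{L_2(D_i)}^2\lesssim\delta^{-4}a_i(u,u)$. For $\alpha\in(\frac\delta2,\frac{3\delta}4)$ and $\beta\in(0,\frac\delta4)$, consider the following paths, all of whose steps have $C=1$.
\begin{itemize}
\item From $\{x_1>x_-\}$, repeat the step $(\alpha,-\beta)$. The path stays in $D_2$.
\item From $\{x_1<x_+,\ x_2<x_+-\frac\delta4\}$, alternate the steps $(-\alpha,\beta)$ and $(\beta,-\alpha)$. The path stays in $D_1$.
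\end{itemize}
Each path leaves $\Omega$ in $\mathcal O(\delta^{-1})$ steps. Telescoping costs a factor $\mathcal O(\delta^{-2})$, and averaging over $(\alpha,\beta)$ costs another. Together with the symmetry $x_1\leftrightarrow x_2$, this proves the estimate on $D_2$, and on $D_1$ outside the square $[x_+-\frac\delta4,x_+)^2$.

From that square, one step $z\in(-\frac\delta2,-\frac\delta4)^2$ reaches the part of $D_1$ already treated. These steps have total kernel mass $\delta^4/16$, so averaging over them completes the proof. \qed
\end{proof}

\begin{rem}
Example (a) is a nonlocal form of the familiar loss of robustness under oblique anisotropy. Example (b) is specific to the nonlocal problem: its second moment matrix is comparable to $\delta^4I$, so the local model is uniformly elliptic.
\end{rem}

\section{A Kernel-Independent Extension Theorem}\label{sec:extension}

We now show that the effect in Theorem \ref{thm:system} requires many components. Let $(Z,\nu)$ be a $\sigma$-finite measure space of \emph{bonds}. Each bond has a length $t\ge0$, a phase $\alpha\in\CC$ with $|\alpha|=1$, and an $n\times n$ matrix $L$. These are measurable, $t$ is bounded, and $\int\norm L^2d\nu<\infty$. For $u\in L_2(\R;\CC^n)$ and $D\subset\R$, put
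\[
E_D(u)=\int_Z\int_D\big|L\big(u(x)-\alpha u(x-t)\big)\big|^2\,dx\,d\nu .
\]

\begin{prop}\label{prop:ext}
For every such system of bonds and every $u$,
\[
\inf\{E_\R(v):v\in L_2(\R;\CC^n),\ v=u\text{ on }(-\infty,0)\}\lesssim n^{12}E_{(-\infty,0)}(u).
\]
\end{prop}

A Wiener--Hopf factorization turns this into a matrix corona problem. The general corona estimate \cite{TW1} would give a constant exponential in $n$, and for general data it is close to optimal \cite{Treil}. We therefore argue directly. The scheme follows Wolff's proof of the corona theorem \cite{Garnett} and its curvature form in \cite{Skoda,TW2}. Minimizing a plurisubharmonic function in one variable is a device familiar from \cite{Kis}. The polynomial bound comes from giving each bond its own weight.

\subsection{Factorization}

Add one bond of unit mass with $t=0$, $\alpha=-1$, and $L$ a small multiple of $I$. The estimates below do not depend on this multiple, so it may be sent to zero at the end. For a scalar function $F$ on $Z$, write $[F]=\int FL^*L\,d\nu$. For $\zeta=\sigma+i\tau$ with $\sigma\ge0$, set
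\[
\theta=\alpha e^{-t\zeta},\quad g=1-\theta,\quad y=\sigma t,\quad W(\zeta)=[\,|g|^2],\quad M(\sigma)=[\,|g'|^2]=[t^2e^{-2y}].
\]
Define $G(\zeta):\CC^n\to\mathcal H=L_2(\nu;\CC^n)$ by $Gb=gLb$, so that $W=G^*G$.

The matrix $W$ is bounded and uniformly positive. By the Wiener--Masani theorem \cite{WM}, there is an $n\times n$ function $\Phi$, with $\Phi$ and $\Phi^{-1}$ bounded and analytic in $\sigma>0$, such that $\Phi^*\Phi=W$ a.e.\ on $\sigma=0$. Then $\Theta=G\Phi^{-1}$ has isometric boundary values, so $\norm\Theta\le1$.

The substitution $\zeta\mapsto\ell\zeta+i\tau_0$, $\ell>0$, produces another system of bonds. Estimates proved at $\zeta=1$ therefore transfer to every point. Let $P_\ell(\tau)=\ell/(\pi(\ell^2+\tau^2))$ and $\langle F\rangle_\sigma=\int F(\sigma+i\tau)P_1(\tau)\,d\tau$.

Since $|g(\zeta)|^2=(1-e^{-y})^2+e^{-y}|g(i\tau)|^2$ and $|g|\le2$, we have
\[
W(\zeta)\asymp\widetilde W(\zeta):=[(1-e^{-y})^2]+W(i\tau).
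\]
Moreover, $ye^{-y}\le1-e^{-y}$ gives
\begin{equation}\label{eq:elementary}
|g'|\le|g|/\sigma,\qquad \partial_\sigma\widetilde W\ge2\sigma M .
\end{equation}
In particular, $\mathcal V(\sigma):=\langle\widetilde W^{-1}\rangle_\sigma$ is nonincreasing.

\begin{lem}\label{lem:factor}
We have $W\le\Phi^*\Phi\lesssim W$ in $\sigma>0$, and
\begin{equation}\label{eq:logdet}
\int_0^1\sigma\tr\big(M(\sigma)\mathcal V(\sigma)\big)\,d\sigma\lesssim n .
\end{equation}
\end{lem}

\begin{proof}
The first inequality is $\norm\Theta\le1$. From $|g(i\tau)|\le|g(0)|+\min(2,t|\tau|)$ we get
\[
W(i\tau)\le\widetilde W(1+i\tau)\lesssim(1+\tau^2)W(1).
\]
For $b\neq0$, subharmonicity gives $\log|\Phi(1)b|^2\le\langle\log b^*Wb\rangle_0$. As $\log(1+\tau^2)$ is integrable against $P_1$, the second inequality follows.

By \eqref{eq:elementary}, twice the integral in \eqref{eq:logdet} is at most
\[
\langle\log\det\widetilde W\rangle_1-\langle\log\det W\rangle_0 .
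\]
The first average is at most $\log\det W(1)+\mathcal O(n)$. The second is at least $\log|\det\Phi(1)|^2\ge\log\det W(1)$. \qed
\end{proof}

\subsection{The Weights}

Put $\eps=1/(n+1)$, $\eta=\eps^2$, $p=1-\eps$ and $\rho=1-\eta$. For each bond define
\[
w=1-\rho|\theta|^2\in[\eta,1],\qquad\varphi=-p\log w .
\]
Since $\eta^{-\eps}<3$, we have $\max(1,\frac1{3w})\le e^\varphi\le\frac1w$. With $\partial=\partial/\partial\zeta$, differentiation gives
\begin{equation}\label{eq:curv}
\partial\bar\partial\varphi=\frac{p\rho|g'|^2}{w^2}\le\frac{t^2}{4\sinh^2y}\le\frac1{4\sigma^2},\qquad
Dg:=g'+g\,\partial\varphi=p\,g'\,\frac{1-\rho\bar\theta}w+\eps g' .
\end{equation}
We need two bounds for $Dg$. First, $|1-\rho\theta|^2=\rho|g|^2+\eta w$. Convexity of the square and \eqref{eq:elementary} then give
\begin{equation}\label{eq:D1}
|Dg|^2\le(\partial\bar\partial\varphi+\sigma^{-2})\,|g|^2 .
\end{equation}
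Second, $1-\rho\bar\theta=\rho\bar g+\eta$ gives
\begin{equation}\label{eq:D2}
|Dg|\le(p\,\partial\bar\partial\varphi)^{1/2}|g|+\beta,\qquad\beta:=(\eps+p\eta/w)|g'|\le|g'| .
\end{equation}
The excess terms $\sigma^{-2}$ and $\beta$ will be absorbed by one more weight, common to all bonds. Let
\[
W_1=[e^\varphi|g|^2],\qquad m=\tr\big([e^\varphi\beta^2]\,W_1^{-1}\big),\qquad
\gamma=\min\Big(\frac{2m}\eps,\frac{1+3\eps}{\sigma^2}\Big).
\]

\begin{lem}\label{lem:weight}
There is a $C^2$ function $\varphi_0$ on $\sigma>0$ with
\[
\partial\bar\partial\varphi_0=\gamma,\qquad 0\le\varphi_0\le8\log(n+1)+\mathcal O(1).
\]
\end{lem}

\begin{proof}
We first bound averages of $W_1^{-1}$. Fix $\sigma,\lambda>0$ and let $\zeta'=\sigma+\lambda+i\tau'$. Denote by $\mathbb E$ the average over $\zeta=\sigma+i\tau$ against $P_\lambda(\tau-\tau')$.

For $t>0$, the function $(1-|\theta|^2)/|g|^2=\re\frac{1+\theta}{1-\theta}$ is bounded and harmonic to the right of the line $\re\zeta=\sigma$. Using $w\le\eta+1-e^{-2\sigma t}$ and the concavity of $1-e^{-x}$, we find
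\[
\mathbb E\frac1{e^\varphi|g|^2}\le\frac{3w}{|g(\zeta')|^2}\,\frac{1-e^{-2(\sigma+\lambda)t}}{1-e^{-2\sigma t}}\le\frac{H}{|g(\zeta')|^2},\qquad H=3\Big(1+\eta\frac{\sigma+\lambda}\sigma\Big).
\]
The resulting bound is trivial for $t=0$, where bonds with $g\equiv0$ may be discarded.

Given $b\in\CC^n$, put $v(\zeta)=W_1(\zeta)^{-1}b$ and $v_0=\mathbb Ev$. For each bond, the Cauchy--Schwarz inequality gives $|g(\zeta')|^2|Lv_0|^2\le H\,\mathbb E(e^\varphi|g|^2|Lv|^2)$. Integration over $Z$ yields $v_0^*W(\zeta')v_0\le H\,b^*v_0$. Since also $(b^*v_0)^2\le(b^*W(\zeta')^{-1}b)(v_0^*W(\zeta')v_0)$, we conclude that $\mathbb EW_1^{-1}\le H\,W(\zeta')^{-1}$.

For $\lambda\le1$ we have $P_1\le2P_{1+\lambda}=2P_1*P_\lambda$. As $\mathcal V$ is nonincreasing,
\begin{equation}\label{eq:harmonic}
\langle W_1^{-1}\rangle_\sigma\lesssim(1+\eta\lambda/\sigma)\,\mathcal V(\lambda),\qquad0<\lambda\le1 .
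\end{equation}

The factor $e^\varphi\beta^2$ does not depend on $\tau$. We may therefore estimate $\langle m\rangle_\sigma$ bond by bond, using \eqref{eq:harmonic} with $\lambda_t=\min(1,1/t)$. We claim that
\[
\int_0^\eta\sigma e^\varphi\beta^2\,(1+\eta\lambda_t/\sigma)\,d\sigma\lesssim\eta\min(1,t^2).
\]
For $t\le1$ this follows from $e^\varphi\le1/\eta$ and $\beta\le t$. For $t>1$, use $w\gtrsim(\eta+y)/(1+y)$ to bound the integral by a multiple of
\[
\int_0^\infty(1+y)^3e^{-2y}\Big(\eps^2+\frac{\eta^2}{(\eta+y)^2}\Big)dy\lesssim\eta .
\]
Also, $\min(1,t^2)\mathcal V(\lambda_t)\lesssim\int_0^{\lambda_t}\sigma t^2e^{-2\sigma t}\mathcal V(\sigma)\,d\sigma$. Together with \eqref{eq:logdet}, these estimates give
\begin{equation}\label{eq:small}
\int_0^\eta\sigma\langle m\rangle_\sigma\,d\sigma\lesssim\eta n\le\eps .
\end{equation}

The Green function of $-\Delta$ in the half-plane, with pole at $1$, is
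\[
\mathcal G(1,\zeta)=\frac12\int_{|1-\sigma|}^{1+\sigma}P_\ell(\tau)\,d\ell .
\]
Its integral in $\tau$ is $\min(\sigma,1)$, and $\mathcal G(1,\zeta)\lesssim\sigma P_1(\tau)$ for $\sigma\le\eta$. We use $\gamma\le2m/\eps$ and \eqref{eq:small} for $\sigma<\eta$, and the other bound on $\gamma$ for $\sigma>\eta$. This gives
\[
4\iint\mathcal G(1,\zeta)\gamma(\zeta)\,d\sigma d\tau\le\mathcal O(1)+4(1+3\eps)\Big(1+\log\frac1\eta\Big)\le K,
\]
where $K=8\log(n+1)+\mathcal O(1)$. By scaling, the same bound holds for every pole. Take $\varphi_0=K-4\iint\mathcal G(\cdot,\zeta)\gamma(\zeta)\,d\sigma d\tau$. It is $C^2$ because $\gamma$ is locally Lipschitz. \qed
\end{proof}

\subsection{Proof of Proposition \ref{prop:ext}}

Let $H^2$ be the Hardy space of $\sigma>0$, with the boundary $L_2$ norm. The Carleson norm of a measure is the supremum of its mass on $(0,\ell)\times(\tau_0,\tau_0+\ell)$ divided by $\ell$. We use three standard facts \cite{Garnett}.
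\begin{itemize}
\item For $\xi\in H^2$, $\iint\sigma|\xi'|^2\lesssim\norm\xi^2$.
\item The integral of $|\xi|^2$ against a measure is $\lesssim\norm\xi^2$ times its Carleson norm.
\item If $F\ge0$ is bounded and subharmonic, then $\sigma\Delta F$ has Carleson norm $\lesssim\sup F$. (The Green potential of $\Delta F$ is at most $\sup F$.)
\end{itemize}

Fix $k\in H^2(\mathcal H)$ and $\xi\in H^2(\CC^n)$. Put $F=\Phi^T\xi$ and $\psi=\varphi+\varphi_0$, so that $1\le e^\psi\le\Lambda$ with $\Lambda\lesssim n^{10}$. Define
\[
J(\zeta,b)=\int e^\psi|k-gLb|^2d\nu-2\re(F^Tb),\qquad U(\zeta)=\min_{b\in\CC^n}J(\zeta,b).
\]
We show that $U$ is subharmonic up to an error involving only $\xi$.

Let $b(\zeta)$ be the minimizer and $r=k-gLb$. The Hessian of $J$ in $b$ is the Hermitian form $|c|_*^2=\int e^\psi|g|^2|Lc|^2d\nu$. Differentiating the equation $J_{\bar b}=0$ with respect to $\zeta$ and $\bar\zeta$ gives
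\[
\partial\bar\partial U=\big(J_{\zeta\bar\zeta}-|\partial b|_*^2\big)-\sup_{|c|_*=1}|J_{\zeta b}\,c|^2 .
\]
The term in parentheses is the Levi form of $J$ in the direction $(1,\partial b)$. Now $k-gLb$ and $F^Tb$ are holomorphic in $(\zeta,b)$. Hence this Levi form equals $\int e^\psi(|\dot r+r\,\partial\psi|^2+|r|^2\partial\bar\partial\psi)\,d\nu$, where $\dot r$ is the derivative of $k-gLb$ in that direction. It is at least $A+\gamma R$, where
\[
A=\int e^\psi|r|^2\,\partial\bar\partial\varphi\,d\nu,\qquad R=\int e^\psi|r|^2d\nu .
\]
Stationarity says that $\int e^\psi r^*gLc\,d\nu=-F^Tc$ for all $c$. Consequently,
\[
-J_{\zeta b}\,c=\int e^\psi r^*(Dg)Lc\,d\nu+(F'-F\,\partial\varphi_0)^Tc .
\]
Let $Y_0$ and $Y$ be the suprema of the moduli of these two terms over $|c|_*=1$.

By \eqref{eq:D2}, $Y_0\le\sqrt{pA}+\sqrt{mR}$. The Cauchy--Schwarz inequality with weights $p,\eps/2,\eps/2$ gives
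\[
(Y_0+Y)^2\le A+\frac{2m}\eps R+\frac2\eps Y^2 .
\]
By \eqref{eq:D1}, $Y_0^2\le A+R/\sigma^2$, and by \eqref{eq:curv}, $A\le R/(4\sigma^2)$. Since $\eps\le1/2$, we also have
\[
(Y_0+Y)^2\le\frac{Y_0^2}p+\frac{Y^2}\eps\le A+\frac{1+3\eps}{\sigma^2}R+\frac{Y^2}\eps .
\]
Taking the better of these two bounds, we obtain
\begin{equation}\label{eq:sub}
\Delta U\ge-8Y^2/\eps .
\end{equation}

Next we estimate $Y$. If $|c|_*=1$, then $c^*Wc\le1$, so $|\Phi c|\lesssim1$ by Lemma \ref{lem:factor}. The same lemma shows that $\Theta$ is bounded below by an absolute constant. Since $\Theta\Phi'c=G'c-\Theta'\Phi c$,
\[
Y^2\lesssim|\xi'|^2+|\xi|^2\Big(\tr(MW^{-1})+\norm{\Theta'}_{\rm HS}^2+|\partial\varphi_0|^2\Big).
\]
After multiplication by $\sigma$, each term in the parentheses has Carleson norm $\lesssim n$. For the first this is \eqref{eq:logdet}, rescaled. For the others, apply the third standard fact to $\norm\Theta_{\rm HS}^2+\varphi_0^2\lesssim n$. Thus
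\begin{equation}\label{eq:B}
\frac8\eps\iint\sigma Y^2\,d\sigma d\tau\le B\norm\xi^2,\qquad B\lesssim n^2 .
\end{equation}

We now integrate \eqref{eq:sub}. Since $|U|\lesssim\Lambda(|k|^2+|\xi|^2)$, the function $\mathcal I(\sigma)=\int U\,d\tau$ is continuous and tends to zero as $\sigma\to\infty$. Testing \eqref{eq:sub} against expanding cutoffs in $\tau$ shows that
\[
\mathcal I(\sigma)+\frac8\eps\int_\sigma^\infty(\sigma'-\sigma)\int Y(\sigma'+i\tau)^2\,d\tau\,d\sigma'
\]
is convex. It tends to zero at infinity, so it is nonnegative. By \eqref{eq:B}, $\mathcal I(\sigma)\ge-B\norm\xi^2$.

Given $f\in L_2(\R;\CC^n)$, use $b=\Phi(\zeta)^{-1}f(\tau)$ as a competitor in the definition of $U$, and let $\sigma\to0$. The result is
\begin{equation}\label{eq:boundary}
2\re\int\xi^Tf\,d\tau\le\Lambda\norm{k-\Theta f}^2+B\norm\xi^2 .
\end{equation}

Finally, let $\hat u(\tau)=(2\pi)^{-1/2}\int e^{-i\tau x}u(x)\,dx$. Then $H^2$ consists of the transforms of functions supported in $x>0$, and
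\[
E_\R(u)=\norm{G\hat u}^2=\norm{\Phi\hat u}^2,\qquad E_{(-\infty,0)}(u)=\inf_{k\in H^2}\norm{k-G\hat u}^2 .
\]
Split $f=\Phi\hat u$ as $f_++f_-$, with $f_+\in H^2$ and $f_-\perp H^2$. The choice $\xi=\overline{f_-}/B$ in \eqref{eq:boundary} gives $\norm{f_-}^2\le\Lambda B\,E_{(-\infty,0)}(u)$. Define $v$ by $\hat v=\hat u-\Phi^{-1}f_+$. Then $v=u$ on $(-\infty,0)$ and $E_\R(v)=\norm{f_-}^2$. Since $\Lambda B\lesssim n^{12}$, the proof is complete. \qed

\section{Upper Bounds for the Condition Number}\label{sec:upper}

Let $V_h\subset V$ be the piecewise constants on a uniform cubic mesh with $1/h$ and $x_\pm/h$ integers. The discrete Schur complements are defined by using $V_h$ in place of $V$.

\begin{theorem}\label{thm:upper}
The following bounds hold for $\kappa_I$ and $\kappa_{I/2}$, in $V$ and in every such $V_h$.
\begin{enumerate}
\item[(a)] For an admissible kernel, they are $\lesssim(c_1/c_0)\,\delta^{-2}$.
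\item[(b)] For an admissible kernel and the flat decomposition, they are $\lesssim(1+c_1/c_0)\,\delta^{-1}$.
\item[(c)] For every kernel and the flat decomposition of the interval or the slab, they are $\lesssim n^{12}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:kappamu} it suffices to bound $\mu_1$ and $\mu_2$. In the flat case they are equal, by reflection through the center of $\Omega$.

(a) This is the argument of \cite{AP}. Extension by zero gives $s(q)\le2c_1\delta^d\norm q^2$, while $s_i(q)\ge c_0\delta^{d+2}\norm q^2$.

(b) Given $u$, let $v=u\mathbf 1_{D_1}$, which belongs to $V_h$ if $u$ does. Then
\[
a(v,v)=a_1(u,u)+\int_{z_1>0}\int_{x_+-z_1<x_1<x_+}|u(x)|_z^2\,dx\,dz .
\]
For $0\le j<N$, telescoping gives
\[
|u(x)|_z^2\le2|u(x-jz)|_z^2+2N\sum_{l=0}^{N-1}|u(x-lz)-u(x-(l+1)z)|_z^2 .
\]
Average over $j$ and integrate. The translated layers are disjoint, so
\[
a(v,v)\le(1+2N)\,a_1(u,u)+\frac{c_1\delta^d}N\norm u_{L_2(D_1)}^2 .
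\]
Take $N=\lceil1/\delta\rceil$ and use admissibility.

(c) The forms $a$ and $a_1$ are diagonalized by Fourier series in $x'=(x_2,\dots,x_d)$. On the mode $e^{2\pi ij\cdot x'}$ they equal $E_\R$ and $E_{(-\infty,x_+)}$ for the bonds
\[
Z=\{z_1>0,\ |z|\le\delta\},\qquad t=z_1,\qquad\alpha=e^{-2\pi ij\cdot z'},\qquad L=C(z)^{1/2}.
\]
Proposition \ref{prop:ext} extends each Fourier coefficient of $u$ from $(-\infty,x_+)$ to a function $v$ on $\R$, at the cost of a factor $\mathcal O(n^{12})$ in energy.

It remains to restore the boundary condition at $x_1=1$. Let $\chi$ be continuous, equal to $1$ on $(-\infty,x_+]$, equal to $0$ on $[1,\infty)$, and linear in between. Its slope is at most $5/2$ in modulus. Write $\nabla v=L(v-\alpha v(\cdot-t))$. Since $v=0$ on $(-\infty,0)$, telescoping gives
\[
t\,\norm{Lv}_{L_2(-\infty,1)}\le t\lceil1/t\rceil\norm{\nabla v}\le\tfrac65\norm{\nabla v}.
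\]
Hence $\norm{\nabla(\chi v)}\le\norm{\nabla v}+\frac52t\norm{Lv}_{L_2(-\infty,1)}\le4\norm{\nabla v}$ for every bond. The sum over the modes converges in $V$ by coercivity. This proves $\mu_1\lesssim n^{12}$ in $V$.

On $V_h$, the forms $a,a_1$ are unchanged if $C(z)\,dz$ is replaced by point masses at $hl$, $l\in\mathbb Z^d$, with weights
\[
C_l=\int C(z)\prod_{j=1}^d(1-|z_j/h-l_j|)_+\,dz .
\]
These weights are even, positive semidefinite, and zero for $|hl_1|>\delta$. Also, $\sum l_1^2C_l$ is positive definite. The preceding argument applies to them, with the bonds $l_1=0$ counted with weight $1/2$. It extends $u\in V_h$ from $D_1$ to a function in $V$.

Now average this function over each cell. Cell averaging commutes with lattice translations and with constant matrices, and it is an $L_2$ contraction. So it does not increase the energy, and it leaves $u$ unchanged on $D_1$. \qed
\end{proof}

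\begin{rem}
Part (c) covers every integrable, translation invariant bond-based peridynamic micromodulus $C(z)=c(z)\,z\otimes z$ with $c\ge0$ even and $\int C$ positive definite. For $n=d\le3$ the bound is an absolute constant, however anisotropic or oscillatory $c$ is.
\end{rem}

\begin{rem}
The lower bounds for $\kappa_I$ and $\kappa_{I/2}$ persist under mesh refinement. For a fixed kernel, Galerkin convergence shows that the discrete inverses of $S$ and $S_i$ converge strongly as $h\to0$. Each Rayleigh quotient of $B_TS$ is then a limit of discrete ones. Hence the lower limit of the discrete condition numbers is at least $\kappa_T$.
\end{rem}

\section{Conclusions and Future Work}\label{sec:conclusions}

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
Geometry & Components & Lower bound & Upper bound\\
\hline
Square, corner interface & $1$ & $\delta^{-2}$ & $\delta^{-2}$\\
Square, flat interface & $1$ & $\delta^{-1}$ & $\delta^{-1}$\\
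Interval & $n$ & $\min(n,\delta^{-1})$ & $\min(n^{12},\delta^{-1})$\\
\hline
\end{tabular}
\caption{Orders of the worst case of $\kappa_I$ and $\kappa_{I/2}$ over admissible kernels, for fixed sufficiently small $c_0$ and sufficiently large $c_1$.}\label{tab:summary}
\end{table}

Table \ref{tab:summary} shows what the estimates of \cite{AP} imply for the two preconditioners. The exponent $2$ cannot be lowered for an interface with a right angle. For a flat interface it can be lowered to $1$, and on the square no further. On the interval, the worst case stays bounded as $\delta\to0$ if and only if the number of components stays bounded. When it does not, pointwise scaling is no remedy.

Several questions remain. We have not determined the exact power of $n$, which lies between $1$ and $12$. Theorem \ref{thm:scalar} concerns only the standard scalings, and a scaling adapted to the kernel may do better on those two examples. Finally, the discrete form of Theorem \ref{thm:upper}(b) and (c) uses piecewise constants, and we have not proved it for continuous elements.

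\begin{thebibliography}{99}
\bibitem{AM} B. Aksoylu, T. Mengesha, Results on nonlocal boundary value problems, Numer. Funct. Anal. Optim. 31 (2010).
\bibitem{AP} B. Aksoylu, M. L. Parks, Variational theory and domain decomposition for nonlocal problems, Appl. Math. Comput. 217 (2011) 6498--6515.
\bibitem{AU} B. Aksoylu, Z. Unlu, Conditioning analysis of nonlocal integral operators in fractional Sobolev spaces, SIAM J. Numer. Anal. 52 (2014).
\bibitem{BB} K. Bessas, G. C. Brusca, A note on non-local Sobolev spaces and non-local perimeters, arXiv:2504.06236.
\bibitem{BW} P. E. Bj{\o}rstad, O. B. Widlund, Iterative methods for the solution of elliptic problems on regions partitioned into substructures, SIAM J. Numer. Anal. 23 (1986).
\bibitem{Cap} G. Capodaglio, M. D'Elia, M. Gunzburger, P. Bochev, M. Klar, C. Vollmann, A general framework for substructuring-based domain decomposition methods for models having nonlocal interactions, arXiv:2008.11780.
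\bibitem{DTWY} Q. Du, X. Tian, C. Wright, Y. Yu, Nonlocal trace spaces and extension results for nonlocal calculus, J. Funct. Anal. 282 (2022).
\bibitem{Fog} G. F. Foghem Gounoue, $L^2$-theory for nonlocal operators on domains, arXiv:2408.05389.
\bibitem{Garnett} J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981.
\bibitem{Kis} C. O. Kiselman, The partial Legendre transformation for plurisubharmonic functions, Invent. Math. 49 (1978).
\bibitem{Klar} M. Klar, G. Capodaglio, M. D'Elia, C. Glusa, M. Gunzburger, C. Vollmann, A scalable domain decomposition method for FEM discretizations of nonlocal equations of integrable and fractional type, arXiv:2306.00094.
\bibitem{Lu} J. Lu, Y. Nie, H. Zhang, P. Zhang, A mesh- and horizon-robust preconditioner for finite element discretizations of volume-constrained nonlocal diffusion problems, arXiv:2609.24143.
\bibitem{SVS} M. Schuster, C. Vollmann, V. Schulz, Schwarz methods for nonlocal problems, arXiv:2405.01905.
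\bibitem{Skoda} H. Skoda, Morphismes surjectifs de fibr\'es vectoriels semi-positifs, Ann. Sci. \'Ecole Norm. Sup. 11 (1978).
\bibitem{TWbook} A. Toselli, O. Widlund, Domain Decomposition Methods: Algorithms and Theory, Springer, 2005.
\bibitem{Treil} S. Treil, Lower bounds in the matrix corona theorem and the codimension one conjecture, Geom. Funct. Anal. 14 (2004) 1118--1133.
\bibitem{TW1} S. Treil, B. D. Wick, The matrix-valued $H^p$ corona problem in the disk and polydisk, J. Funct. Anal. 226 (2005); arXiv:math/0409494.
\bibitem{TW2} S. Treil, B. D. Wick, Analytic projections, corona problem and geometry of holomorphic vector bundles, J. Amer. Math. Soc. 22 (2009); arXiv:math/0702756.
\bibitem{WM} N. Wiener, P. Masani, The prediction theory of multivariate stochastic processes I, II, Acta Math. 98 (1957) and 99 (1958).
\bibitem{Xu} X. Xu, C. Glusa, M. D'Elia, J. T. Foster, A FETI approach to domain decomposition for meshfree discretizations of nonlocal problems, arXiv:2105.07309.
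\end{thebibliography}
\end{document}
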